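# Nested Acceleration Is Complete for Acyclic Systems with Presburger-Definable Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Acceleration techniques* replace a loop by a formula for its closure. The calculus ADCL of Frohn and Giesl also applies them to loops that contain previously accelerated loops. We show that such *nested acceleration* is complete for acyclic systems over linear integer arithmetic. If the transitive closure of such a system is Presburger definable, then it is a finite union of relations obtained by composition, restriction, and acceleration of two elementary kinds of conjunctive loops. By adding a step counter, the same holds for the $N$-fold closure of *every* system of Presburger transitions, whenever this closure is Presburger definable. Our proof also shows that it is decidable whether a given Presburger strict partial order is the transitive closure of a given Presburger relation. No fixed nesting depth suffices, and for transitive closures, acyclicity cannot be dropped.

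## 1 Introduction

Linear *Constrained Horn Clauses* (CHCs) over the integers describe transition systems, and solving them amounts to reasoning about reachability. *Acceleration techniques* compute the effect of arbitrarily many iterations of a loop without branching. Acceleration Driven Clause Learning (ADCL) [7] combines them with resolution. Its learned clauses can occur in loops that are accelerated later, but it never accelerates a disjunction. Frohn and Giesl show that the clauses learned in this way cannot always cover all runs of a system.

This raises the question which systems they *can* cover. For a method that works in linear integer arithmetic, the best possible answer is: all systems whose closure can be expressed in this logic. Such completeness theorems are known for *flat* (non-nested) acceleration of vector addition systems [12], also with nested zero tests [9]. Their proofs use the monotonicity of these models, and the theorems fail for general integer programs.

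In this paper, we prove a completeness theorem for nested acceleration that allows arbitrary, possibly non-deterministic Presburger transitions.

**Example 1.** A pointer $x$ advances by one or two cells in a ring buffer of size $w$. For $i\in\{1,2\}$, there are transitions
$$\mathsf{move}_i:\ x'=x+i \qquad\qquad \mathsf{wrap}_i:\ x'=x+i-w,$$
each with the further conditions $0\le x,x'<w$ and $w'=w$. Under these conditions, $x'$ is reachable from $x$ in exactly $N\ge1$ steps iff
$$N\ge w\ \lor\ \bigvee_{k=0}^{2} N\le x'-x+kw\le 2N.$$
Flat acceleration cannot find this formula. Consecutive wraps are at least $w/2-1$ steps apart, so for large $w$, a fixed loop that contains a wrap cannot be iterated. But every run of length $N$ wraps at least $\lfloor N/w\rfloor$ times. Thus one has to accelerate the moves first, compose them to a lap around the buffer, and then accelerate the lap.

We show that this way of proceeding is complete in the following sense. Call a system *acyclic* if no run visits the same state twice. This is a condition on states, and the control-flow graph is arbitrary. For example, all terminating programs are acyclic.

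1. If the transitive closure of an acyclic system is Presburger definable, then nested acceleration computes it.
2. If the $N$-fold closure of any system is Presburger definable, then nested acceleration computes it after adding a step counter.

In both cases, it suffices to accelerate loops that move the state along a fixed line, and all intermediate results are Presburger definable. Both statements follow from a dichotomy. If a Presburger strict partial order contains the transition relation, then either nested acceleration proves that it is the transitive closure, or a Presburger inductive invariant proves that it is not. So exactness of such summaries is decidable, although the systems are Turing complete.

Sect. 2 fixes notation, and Sect. 3 presents the calculus, the main theorem, and its limits. Sect. 4 derives algorithms, and Sect. 5 discusses related work. Proofs that are missing from the main text are given in full in the appendix.

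## 2 Preliminaries

**Presburger sets** are the sets that are first-order definable in $(\mathbb Z,+,<)$. A *form* is an affine function $\mathbb Z^d\to\mathbb Z$ with integer coefficients. A set is *convex with modulus $k$* if it is defined by a conjunction of linear inequalities and one componentwise congruence $x\equiv r\pmod k$.

Presburger arithmetic is decidable. By quantifier elimination [14], every Presburger set is a finite union of convex sets with a common modulus, which can be replaced by any multiple. Every Presburger function is affine with rational coefficients on each part of a finite Presburger partition of its domain [6, Thm. 4.2].

**Systems** are finite sets $\Delta$ of Presburger relations on $\mathbb Z^d$, called *transitions*. Throughout, $R:=\bigcup\Delta$. We write $\mathrm{Id}$ for the identity and $D;D'$ for "first $D$, then $D'$". The *transitive closure* is $R^+$, and the *$N$-fold closure* is $\{(x,y,N)\mid N\ge1,\ (x,y)\in R^N\}$. The system is *acyclic* if $R^+$ is irreflexive. A set $I$ is *inductive* if $x\in I$ and $(x,y)\in R$ imply $y\in I$.

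The rules of a linear CHC problem over linear integer arithmetic form a system, where one coordinate encodes the predicate. We split the rules into conjunctive ones as in [7].

**Plus-expressions** are given by $e::=r\mid ee\mid e^+$ with $r\in\Delta$. Each denotes a language over $\Delta$ and a relation $[e]\subseteq R^+$. Its *depth* is the nesting depth of $^+$. There is neither a union nor a Kleene star, so every word of $e$ contains every letter of $e$. These are the languages that [7] associates with clauses obtained by resolution and acceleration.

## 3 Nested Acceleration

Sect. 3.1 introduces the loops that we accelerate, Sect. 3.2 defines the calculus, and Sect. 3.3 states its properties.

### 3.1 Line Loops

The loops $c'=c+w$ and $x'=2x$ do not have Presburger closures. This changes if the length of a step may vary by a fixed percentage.

**Lemma 2 (Elastic Steps).** *Given rationals $0<\xi<\eta$ and an integer $\alpha$ with $1+\eta\alpha>0$, one can compute an integer $K=K(\xi,\eta,\alpha)\ge1$ with the following property. Let $\ell,t$ be integers such that $\ell_0:=\min(\ell,\ell+\alpha t)\ge K$ and $t\ge K\ell_0$. Then there are integers $0=t_0<\dots<t_n=t$ with*
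$$\xi\ \le\ \frac{t_{i+1}-t_i}{\ell+\alpha t_i}\ \le\ \eta\qquad\text{for all } i<n.$$

**Definition 3 (Line Loops).** Let $P$ be convex with modulus $k$ and let $0\ne v\in k\mathbb Z^d$. A *translation loop* is a relation
$$\{(x,x+v)\mid x,\ x+v\in P\}.$$
An *elastic loop* is a relation
$$\{(x,x+tv)\mid x,\ x+tv\in P,\ \ t\in\mathbb Z,\ \ \xi\lambda(x)\le t\le\eta\lambda(x)\}.$$
Here $\lambda$ is a form, $0<\xi<\eta$ are rationals, the constant $\alpha:=\lambda(x+v)-\lambda(x)$ satisfies $1+\eta\alpha>0$, and $\lambda\ge K(\xi,\eta,\alpha)$ holds on $P$. Both kinds are called *line loops*.

**Lemma 4 (Accelerating Line Loops).** *For a translation loop $\Lambda$, we have*
$$\Lambda^+=\{(x,x+tv)\mid x,\ x+tv\in P,\ t\ge1\}.$$
*For an elastic loop $\Lambda$, we have*
$$\Lambda^+=\bigcup_{i=1}^{\lceil K/\xi\rceil}\Lambda^i\ \cup\ \{(x,x+tv)\mid x,\ x+tv\in P,\ t\ge K\min(\lambda(x),\lambda(x+tv))\}.$$

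### 3.2 The Calculus

**Definition 5 (Derivable Relations).** The relations *derivable* from $\Delta$ are generated by the following rules.

- (Init) $\mathrm{Id}$ and all transitions are derivable.
- (Resolve) If $D$ and $D'$ are derivable, then so is $D;D'$.
- (Restrict) Every Presburger subset of a derivable relation is derivable.
- (Accelerate) If a line loop $\Lambda$ is derivable, then so is $\Lambda^+$.

As in ADCL, there is no rule for unions. By Lemma 4, a derivation yields a Presburger formula for the derived relation. By induction, each derivable relation is contained in $\mathrm{Id}$ or in $[e]$ for a *single* plus-expression $e$.

**Example 6.** Add $c'=c+1$ to all transitions of Example 1. Both moves are translation loops, so $\mathsf{move}_1^+;\mathsf{move}_2^+;\mathsf{wrap}_1$ is derivable. This relation leads from $x=0$ to $x=0$ and can increase $c$ by any $t$ with $w/2+1\le t\le w-1$. So it contains the elastic loop that increases $c$ by some $t\in[3w/5,\,4w/5]$ if $x=0$ and $w$ is large enough. Accelerating this loop yields all increments $t\ge Kw$.

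### 3.3 Properties of Nested Acceleration

The following is our main result.

**Theorem 7 (Dichotomy).** *Let $\Delta$ be a system and let $T\supseteq R$ be an irreflexive and transitive Presburger relation. Then exactly one of the following holds.*

*(a) $T$ is a finite union of derivable relations. In this case, $T=R^+$.*

*(b) There are $(x,y)\in T$ and an inductive Presburger set that contains $x$, but not $y$. In this case, $T\ne R^+$.*

*Proof (Sketch).* Suppose that both fail. In a non-standard model, $T$ then has a "bad" pair that lies in no derivable relation. We choose a set $Y$, as thin as possible, that meets the interval of every bad pair within some bad pair. Thinness forces bad pairs to stay in $T$ under perturbations. So pairs on the boundary of $T$ are not bad.

Using such pairs, we walk along a polygonal path until we are stuck in front of a gap on a straight line. Among all lines that approach this gap, we take one with steps of least magnitude. On this line, a whole range of step lengths is free of bad pairs. This yields a derivable line loop, whose acceleration crosses the gap. The full proof is in Appendices A–C. ∎

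Let $\Delta^{\mathsf c}$ result from $\Delta$ by adding a new variable $c$ with $c'=c+1$ to each transition.

**Corollary 8 (Completeness).** *Let $\Delta$ be a system.*

1. *If $\Delta$ is acyclic, then $R^+$ is Presburger definable iff it is a finite union of derivable relations. In this case, $R^+=[e_1]\cup\dots\cup[e_n]$ for some plus-expressions $e_i$.*
2. *The $N$-fold closure of $\Delta$ is Presburger definable iff the transitive closure of $\Delta^{\mathsf c}$ is a finite union of relations derivable from $\Delta^{\mathsf c}$. In this case, there are finitely many plus-expressions such that every non-empty run can be replaced by a run with the same endpoints and length that follows one of them.*

*Proof.* For (1), derivable relations are Presburger definable. Conversely, apply Theorem 7 to $T=R^+$, where (b) is impossible. For (2), $\Delta^{\mathsf c}$ is acyclic, and its transitive closure relates $(x,c)$ to $(y,c')$ iff $c'>c$ and $(x,y)\in R^{c'-c}$. So (1) applies. ∎

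Unbounded nesting, elastic loops, and acyclicity are all needed in Corollary 8 (1).

**Theorem 9 (Limits).** *For each of the following properties, there is a system with this property whose transitive closure is Presburger definable.*

1. *(For any given $k\ge 1$.) The system is deterministic and acyclic, and $R^+$ is not covered by finitely many plus-expressions of depth less than $k$.*
2. *The system is acyclic, and $R^+$ is not a finite union of relations that are derivable without elastic loops.*
3. *The system has one variable, and $R^+$ is not covered by finitely many plus-expressions of any depth.*

## 4 Applying Nested Acceleration

**Computing Closures.** Inclusion of Presburger relations is decidable, so we can enumerate the derivable relations $D_1,D_2,\dots$ without any oracle. *Saturation* stops as soon as $X=D_1\cup\dots\cup D_i$ satisfies $\mathrm{Id}\subseteq X$ and $X;R\subseteq X$. Then $X=R^*$ and $R^+=X;R$. Corollary 8 yields:

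**Corollary 10 (Termination).** *On an acyclic system, saturation terminates iff $R^+$ is Presburger definable. For any system $\Delta$, it terminates on $\Delta^{\mathsf c}$ iff the $N$-fold closure of $\Delta$ is Presburger definable.*

**Checking Summaries.** If $T\supseteq R$ is transitive, then $R^+\subseteq T$. The difficulty lies in the converse inclusion, which asserts the existence of runs of unbounded length.

**Corollary 11 (Exactness).** *Given a Presburger relation $R$ and a Presburger strict partial order $T$, it is decidable whether $T=R^+$.*

*Proof.* If $R\not\subseteq T$, the answer is no. Otherwise, search in parallel for witnesses of (a) and (b) in Theorem 7. Both kinds of witnesses can be checked, and one of them exists. ∎

This fails if $T$ is only transitive. Let $g$ be a function on the positive integers that is affine on each residue class modulo some number. It is undecidable whether all orbits of $g$ reach $1$ [10]. This is the case iff $g\cup(\{1\}\times\mathbb N_{\ge1})$ has the transitive closure $\mathbb N_{\ge1}\times\mathbb N_{\ge1}$.

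**Solving CHCs.** Finally, we return to the setting of [7].

**Corollary 12 (Linear CHCs).** *Consider a linear CHC problem over linear integer arithmetic. Assume that its rules are acyclic with a Presburger-definable transitive closure, or that their $N$-fold closure is Presburger definable. Then finitely many clauses obtained by resolution and exact acceleration together cover all ground instances of all resolvents of rules. Moreover, saturation decides satisfiability and, for satisfiable problems, yields a Presburger definition of the least model.*

*Proof.* Read the plus-expressions of Corollary 8 as clauses. A $^+$ on a non-recursive subexpression has no effect and is omitted. For the second claim, saturate $\Delta$ and $\Delta^{\mathsf c}$ in parallel to obtain $R^*$. The image of the facts under $R^*$ is the least model of the facts and rules. Check the remaining clauses in it. ∎

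## 5 Related Work and Conclusion

We showed that accelerating two kinds of line loops suffices for all Presburger-definable $N$-fold closures and for all Presburger-definable transitive closures of acyclic systems.

**Related Work.** The starting point of this paper is ADCL [7]. The union-free nesting of accelerations, its description by regular languages, and the use of square-free words in the proof of Theorem 9 (3) are taken from there. ADCL is complete for refutation, whereas our results concern covering all runs. We do not claim that its depth-first search terminates under our assumptions. That search checks redundancy against single clauses, while saturation is fair and checks their union.

The closest completeness results are those of Leroux [12] and Guttenberg [9], who show that semilinear vector addition systems and semilinear priority vector addition systems are flattable. Flat acceleration and further flattable classes are studied in [1, 13]. These results are incomparable to ours: they allow cycles and need no nesting, but they restrict the transitions. The parallel search for runs and Presburger invariants in Corollary 11 follows Leroux's algorithm for vector addition systems [11].

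Presburger closures are known to be computable for several classes of single loops, including difference bounds [4], octagons [2], and affine loops with a finite monoid [5]. The method of [3] handles nested loops and uses approximations for disjunctions. Transitive Relation Learning [8] proves safety with transitive relations that need not be exact.

Pakhomov and Zapryagaev [15] show that Presburger-definable *linear* orders embed definably into lexicographic orders. This is closely related to the deterministic case of Corollary 8 (1), where the states between two given states are linearly ordered. Their proof uses definable paths with bounded steps whose neighboring points enclose few elements. Lemma 16 and Corollary 19 are variants of these ideas. The main additional difficulties here are partial orders and steps whose length depends on the state.

**Future Work.** Our proof uses compactness and gives no complexity bound. In particular, saturation is not a practical algorithm. It would be interesting to bound the size of derivations and to guide the rule Restrict by models from an SMT solver.

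## Appendix A: Additional Definitions

Until the end of C.1, we fix $\Delta$ and $T$ as in Theorem 7 and **assume that (b) fails**. We write $x\prec y$ for $(x,y)\in T$, and $\preceq$ for the reflexive closure.

**The Model.** Let $M$ be an $\aleph_1$-saturated elementary extension of $(\mathbb Z,+,<)$, e.g., a non-principal ultrapower over $\mathbb N$. So countably many first-order conditions with parameters in $M$ have a common solution if any finitely many of them do. We refer to this as *compactness*.

Presburger sets, including the closures in Lemma 4, are interpreted in $M$ by their formulas. *Definable* means definable with parameters from $M$. In convex subsets of $M^d$, the constant terms of the inequalities may be in $M$. A non-empty definable subset of $M$ that is bounded below (above) has a minimum (maximum).

The symbols $\mathbb N,\mathbb Z,\mathbb Q$ always denote the standard numbers, and $M_{\mathbb Q}$ is the ordered $\mathbb Q$-vector space generated by $M$. For $s,t\ge0$ in $M_{\mathbb Q}$, we write $s\lesssim t$ if $s\le Kt$ for some $K\in\mathbb N$. Otherwise, we write $t\ll s$. If $s\lesssim t\lesssim s$, we write $s\asymp t$.

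**Patterns.** By quantifier elimination, there are $m\ge1$ and a non-empty finite set $F$ of forms such that $x\prec y$ depends only on the residues of $x$ and $y$ modulo $m$ and on the signs of $f(x)-g(y)$ for $f,g\in F$. We call these signs the *pattern* of $(x,y)$.

Let $H$ be the set of functions $y\mapsto1+|f(y)-g(y)|$ for $f,g\in F$. It contains the constant $1$. For $h\in H$ and a non-empty definable set $Y\subseteq M^d$, let
$$\mu_h(Y):=\min\{h(y)\mid y\in Y\}\ \ge\ 1.$$
A form $f\in F$ is *$h$-narrow* on $Y$ if there is a $K\in\mathbb N$ with $|f(y)-f(y')|\le K\mu_h(Y)$ for all $y,y'\in Y$. It is then also $h$-narrow on every non-empty definable subset of $Y$.

**Definition 13 (Good and Bad Pairs).** A pair $(x,y)$ of points of $M^d$ is *good* if it lies in a derivable relation. It is *bad* if $x\prec y$ and it is not good. We write $\langle x,y\rangle:=\{w\mid x\prec w\prec y\}$.

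Goodness is reflexive and transitive, and it implies $x\preceq y$. There are only countably many derivable relations, so compactness yields:

**(G)** *Every definable set of good pairs is covered by finitely many derivable relations.*

**Definition 14 (Traps).** A *trap* $(a,b,Y)$ consists of a bad pair $(a,b)$ and a definable set $Y\subseteq\langle a,b\rangle$ that meets $\langle u,w\rangle$ for every bad pair $(u,w)$ with $a\preceq u\prec w\preceq b$. A trap $(a',b',Y')$ *refines* it if $a\preceq a'$, $b'\preceq b$, and $Y'\subseteq Y$.

Note that $Y\neq\emptyset$, and that each such bad pair yields a refinement $(u,w,Y\cap\langle u,w\rangle)$.

## Appendix B: Auxiliary Lemmas

The first lemma is the only place where we use that (b) fails.

**Lemma 15 (Crossing).** *Let $B\subseteq M^d$ be definable, $x\prec y$, $x\notin B$, and $y\in B$. Then there is $(w,w')\in R$ with $x\preceq w$, $w'\preceq y$, $w\notin B$, and $w'\in B$.*

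*Proof.* For each formula defining $B$, the claim is a first-order sentence after quantifying the parameters. So it suffices to prove it over $\mathbb Z$. The Presburger set
$$I:=\{w\mid x\preceq w\text{ and }(w\notin B\text{ or }w\not\preceq y)\}$$
contains $x$, but not $y$. As (b) fails, there is $(w,w')\in R$ with $w\in I$ and $w'\notin I$. From $x\preceq w\prec w'$ we get $w'\in B$ and $w'\preceq y$. Thus $w\preceq y$, and hence $w\notin B$. ∎

Taking $B=\{y\}$ shows that $x\prec y$ and $\langle x,y\rangle=\emptyset$ imply $(x,y)\in R$. So every bad pair $(a,b)$ yields a trap $(a,b,\langle a,b\rangle)$.

A *path* is a definable map $\gamma$ from an interval $[0,L]$ of $M$ to $M^d$ such that $[0,L-1]$ splits into finitely many intervals, on each of which $\gamma(s+1)-\gamma(s)$ is a constant vector of $\mathbb Z^d$.

**Lemma 16 (Paths).** *Any two points $x,y$ of a convex set $P\subseteq M^d$ are joined by a path in $P$.*

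*Proof.* Let $P$ have modulus $k$ and inequalities $l_j(\cdot)\le\beta_j$, where the $l_j$ are linear with integer coefficients. Choose $\varepsilon_j\in\{1,-1\}$ with $\varepsilon_jl_j(y-x)\ge0$. By Gordan's lemma, the monoid $\{v\in k\mathbb Z^d\mid\varepsilon_jl_j(v)\ge0\text{ for all }j\}$ has finitely many generators $v_i$. That they generate it is a first-order statement, so $y-x=\sum_it_iv_i$ with $0\le t_i\in M$. Starting in $x$, take $t_1$ steps $v_1$, then $t_2$ steps $v_2$, and so on. Each $l_j$ is monotone along this path, so the path stays in $P$. ∎

**Lemma 17 (Splitting).** *If $(a,b,Y)$ is a trap and finitely many definable sets cover $Y$, then there is a refinement whose set lies in one of them.*

*Proof.* By induction, it suffices to consider $Y=Y_1\cup Y_2$. If $(a,b,Y_1)$ is not a trap, then $\langle u,w\rangle$ avoids $Y_1$ for some bad pair with $a\preceq u\prec w\preceq b$. Then $(u,w,Y_2\cap\langle u,w\rangle)$ is a trap. ∎

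From now on, **assume that there is a bad pair**. Choose a trap for which the number of pairs $(f,h)$ such that $f$ is $h$-narrow is maximal. All its refinements have the same such pairs. A $1$-narrow form takes only finitely many values. So by Lemma 17, we can pass to a refinement $(a,b,Y)$ with the following properties, and we fix it.

- **(Y1)** If $f$ is $h$-narrow on the set of a refinement, then it is $h$-narrow on $Y$.
- **(Y2)** All points of $Y$ are congruent modulo $m$. Every $1$-narrow form is constant on $Y$, and every $f-g$ with $f,g\in F$ has constant sign on $Y$. In particular, all $h\in H$ are affine on $Y$.
- **(Y3)** $H=\{h_1,\dots,h_r\}$, where $h_1\ge\dots\ge h_r=1$ holds on $Y$.

"Narrow" now refers to $Y$.

**Lemma 18 (Perturbation).** *Let $(u,w)$ be bad with $a\preceq u\prec w\preceq b$, and let $h\in H$. Assume that $w'$ satisfies:*

1. *$w'\equiv w\pmod m$ and $\|w'-w\|\lesssim\mu_h(Y\cap\langle u,w\rangle)$;*
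2. *$f(y)-g(w)$ and $f(y)-g(w')$ have the same sign for all $y\in Y$, all $h$-narrow $f$, and all $g\in F$.*

*Then $u\prec w'$.*

*Proof.* Let $Y':=Y\cap\langle u,w\rangle$ and $\mu:=\mu_h(Y')$. Choose $K\in\mathbb N$ with $|g(w')-g(w)|\le K\mu$ for all $g\in F$. Consider the sets
$$\{y\in Y'\mid |f(y)-g(w)|\le K\mu\}$$
for $f,g\in F$ where $f$ is not $h$-narrow. If they covered $Y'$, then Lemma 17 would yield a refinement inside one of them. There, the corresponding $f$ would be $h$-narrow, contradicting (Y1).

So some $y\in Y'$ lies in none of them. Then $(y,w)$ and $(y,w')$ have the same pattern: for $h$-narrow $f$ by (2), and for all other $f$ by the choice of $y$. Thus $y\prec w$ implies $u\prec y\prec w'$. ∎

Write $w\sim w'$ if $w\equiv w'\pmod m$ and condition (2) holds for $h=1$. By (Y2), this is a definable equivalence relation with finitely many classes, and $Y$ lies in one class. Lemma 18 with $h=1$ gives:

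**Corollary 19 (Boundary Pairs).** *If $a\preceq u\prec w\preceq b$, $u\not\prec w'$, $w\sim w'$, and $w-w'\in\mathbb Z^d$, then $(u,w)$ is good.*

Let $V:=\{w\mid(a,w)\text{ is good and }w\preceq b\}$. Then $a\in V$ and $b\notin V$. Moreover, $(w,b)$ is bad for all $w\in V$.

**Lemma 20 (Entering a Set).** *Let $E$ be a definable set of points $\preceq b$. Let $u_0\preceq u_1\preceq\dots$ be in $V$ and let $e_0,e_1,\dots$ be in $E$, where $u_i\prec e_i$ and $u_{i+1}\not\prec e_i$ for all $i\in\mathbb N$. Then there is $e\in E\cap V$ with $u_0\prec e$.*

*Proof.* Write $E$ as a finite union of convex sets, each within one $\sim$-class. There are $i<j$ such that $e_i$ and $e_j$ lie in the same set. We have $u_j\not\prec e_i$ and $u_j\prec e_j$. Join $e_i$ to $e_j$ by a path in that set, and let $e$ be its first point with $u_j\prec e$. By Corollary 19, applied with the preceding point of the path, $(u_j,e)$ is good. ∎

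**Lemma 21 (Progress).**

1. *For every $u\in V$, there is $y\in V\cap Y$ with $u\prec y$.*
2. *Let $G\supseteq\mathrm{Id}$ be a finite union of derivable relations and let $x\in V\cap Y$. Then there is $x'\in V\cap Y$ with $x\prec x'$ such that no $w\in Y$ with $x'\preceq w$ satisfies $(x,w)\in G$.*

*Proof.* (1) As $(u,b)$ is bad, there is $y\in Y$ with $u\prec y$. Apply Lemma 15 to $u\prec y$ and $B:=\{w\mid\exists e\in Y.\ u\prec e\preceq w\}$. We obtain $(w,u')\in R$ with $u\preceq w\notin B$, $u'\in B$, and $u'\preceq y$. Since $\langle u,w\rangle$ avoids $Y$, the pair $(u,w)$ is good. Hence $u'\in V$. Moreover, there is $e\in Y$ with $u\prec e\preceq u'$, and so $u'\not\prec e$. Iterate this construction and apply Lemma 20 with $E=Y$.

(2) Suppose that there is no such $x'$. The definable set $W:=\{w\in Y\mid(x,w)\in G\}$ contains $x$ and is a subset of $V$. By (1) and our assumption, every $u\in V$ with $x\preceq u$ lies strictly below a point of $W$. Define
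$$B:=\{e\mid\exists w\in W.\ \forall w'\in W.\ w\preceq w'\Rightarrow w'\prec e\},$$
$$E:=\{e\notin B\mid\exists e'\in B.\ (e,e')\in R\text{ and }e'\preceq b\}.$$
Clearly $b\in B$. If $e\in V\cap B$ with witness $w$, then $x\preceq w\prec e$. So $e\prec w'$ for some $w'\in W$. As $w\preceq w'$, we also get $w'\prec e$, which is impossible. Thus $V\cap B=\emptyset$, and therefore $V\cap E=\emptyset$.

For $u\in W$, Lemma 15 applied to $u\prec b$ yields $e\in E$ with $u\preceq e$. As $u\in V$, we have $u\prec e$. As $e\notin B$, there is $u'\in W$ with $u\preceq u'$ and $u'\not\prec e$. Iterating this and applying Lemma 20 contradicts $V\cap E=\emptyset$. ∎

**Lemma 22 (A Blocked Path).** *There is a path $\gamma:[0,L]\to Y$ such that $\gamma(s)\prec\gamma(L)$ holds whenever $(\gamma(0),\gamma(s))$ is good.*

*Proof.* Write $Y$ as a finite union of convex sets. For any $G$ as in Lemma 21, iterating part (2) gives an infinite chain in $V\cap Y$. By Ramsey's theorem, it contains points $c_1\prec c_2\prec c_3\prec c_4$ such that

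- they lie in the same one of the convex sets, say $P$;
- all pairs $(c_i,c_j)$ with $i<j$ have the same pattern, say $\pi$;
- no $w\in Y$ with $c_2\preceq w$ satisfies $(c_1,w)\in G$.

These conditions are first-order, and they become stronger as $G$ grows. By compactness, there are four points that satisfy them for all $G$ at once.

The set of $y\in P$ where $(y,c_4)$ has pattern $\pi$ is convex, so it contains a path from $c_1$ to $c_3$. All its points are $\prec c_4$. Likewise, the set of $y\in P$ where $(c_2,y)$ has pattern $\pi$ contains a path from $c_3$ to $c_4$. All its points $y$ satisfy $c_2\prec y$, so $(c_1,y)$ is not good. Concatenate the two paths. ∎

## Appendix C: Missing Proofs

### C.1 Proof of Theorem 7

Derivable relations are contained in $R^*$, and $T\supseteq R^+$ is irreflexive. So (a) implies $T=R^+$, whereas (b) implies $T\ne R^+$.

It remains to derive a contradiction from the assumptions of Appendices A and B. Then there is no bad pair if (b) fails. By (G), finitely many derivable relations cover $T$, and restricting them to $T$ yields (a).

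#### Step 1: The Gap

Fix $\gamma$ from Lemma 22, and let
$$U:=\{y\in Y\mid(\gamma(0),y)\text{ is good}\},\qquad S:=\{s\in[0,L]\mid\gamma(s)\in U\}.$$
Then $0\in S$ and $L\notin S$. Let $\varphi(s)$ be the least $t>s$ with $\gamma(s)\prec\gamma(t)$, if there is one. For $s\in S$, it exists by Lemma 22, and $\varphi(s)\in S$ by Corollary 19. So $S$ has no maximum. Its downward closure $C\subseteq M_{\mathbb Q}$ is therefore closed under adding $1$, and $L\notin C$.

Let $A\subseteq M_{\mathbb Q}$ be the $\mathbb Q$-span of $1$ and the finitely many parameters of $Y$ and $\gamma$, including $L$ and the breakpoints of $\gamma$. *$A$-definable* means definable with parameters from $A\cap M$. A function is *$A$-affine* if each component has the form $s\mapsto\kappa s+\beta$ with $\kappa\in\mathbb Q$ and $\beta\in A$.

As Presburger functions are piecewise affine, $A$-definable elements of $M$ lie in $A$. Each $s\in S$ lies in a set $\{t\mid(\gamma(0),\gamma(t))\in D\}\subseteq S$ with $D$ derivable, and the maximum of this set is $A$-definable. Thus $C\cap A$ is cofinal in $C$.

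Call $s\in M_{\mathbb Q}$ *generic* if it is above all of $C\cap A$ and below all of $A\setminus C$. The generic elements are outside of $C$ and $A$. They are closed under adding integers, and every element between two generic elements is generic. By compactness, there is a generic $s^*\in M$ that is divisible by every positive integer, and we fix it.

A *window* with modulus $n\in\mathbb N_{\ge1}$ is a set $J=[p,q]\cap nM$, where $p,q\in A\cap nM$, $p\in C$, and $q\notin C$. It contains all generic multiples of $n$, including $s^*$. The intersection of two windows contains a window. "On all small windows" means "on all windows within some fixed window". We have:

- **(A1)** For every $A$-definable $X\subseteq M$, there are $n$, $p\in C\cap A$, and $q\in A\setminus C$ such that on $[p,q]$, membership in $X$ depends only on the residue modulo $n$. In particular, an $A$-definable property of $s^*$ holds on all small windows.
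- **(A2)** An $A$-definable function that is defined at $s^*$ is $A$-affine on all small windows.
- **(A3)** A scalar $A$-affine function has the same sign at all generic elements.

Here (A1) follows from quantifier elimination, and (A2) follows from (A1) and piecewise affinity. For (A3), the zero of a non-constant $A$-affine function lies in $A$.

#### Step 2: Tracks

A *track* $(z,\psi)$ on a window $J=[p,q]\cap nM$ consists of $A$-affine maps $z:J\to Y$ and $\psi:M_{\mathbb Q}\to M_{\mathbb Q}$ such that:

- **(T1)** $\psi(s)\ge s+1$ for $s\in[p,q]$, and $\psi(s)\in C$ for $s\in[p,q]\cap C$.
- **(T2)** $z(s)\prec z(t)$ for all $s,t\in J$ with $t\ge\psi(s)$.
- **(T3)** $z(s)\in U$ for cofinally many $s\in J\cap C$, and for no $s\in J\setminus C$.

Its *stride* is $\rho:=\psi(s^*)-s^*\ge1$.

Condition (T1) alone has the following consequences. As $p<\psi(p)<\psi^2(p)$, the slope $\kappa$ of $\psi$ is positive. So $\psi$ is an increasing bijection with $\psi(A)=A$ and $\psi(C)=C$. Hence it permutes the generic elements. For $i\in\mathbb N$, we have $\psi^i(s^*)-s^*\ge i\rho$ if $\kappa\ge1$, and $s^*-\psi^{-i}(s^*)\ge i\rho$ if $\kappa<1$. Thus:
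$$\text{for every }i\in\mathbb N,\text{ some generic element has distance at least }i\rho\text{ from }s^*.\tag{1}$$

**Claim 1.** *There is a track.*

*Proof.* By compactness, there is an $s\in M$ such that all $\varphi^i(s)$ with $i\in\mathbb N$ are defined and generic. Indeed, any finitely many of the required conditions hold for large elements of $S$. By Ramsey's theorem, this sequence has a subsequence $t_0<t_1<\dots$ such that all pairs $\gamma(t_i)\prec\gamma(t_j)$ with $i<j$ have the same pattern $\pi$.

The breakpoints of $\gamma$ lie in $A$, so $\gamma$ agrees with one $A$-affine map on the generic elements of $M$. For generic $s,t\in M$, the statement that $(\gamma(s),\gamma(t))$ has pattern $\pi$ is therefore a conjunction of sign conditions on terms $\sigma s+\tau t+\beta$, where $\sigma,\tau\in\mathbb Z$ and $\beta\in A$.

If $\sigma\tau\ge0$, then the term equals $(\sigma+\tau)s'+\beta$ for some $s'$ between $s$ and $t$. By (A3), the condition then holds for all generic $s,t$. If $\sigma\tau<0$, then the condition compares $t$ to $\chi(s)$ for an increasing $A$-affine $\chi$. It is not an equation, as it holds for both $(t_0,t_1)$ and $(t_0,t_2)$. So it is a strict lower or upper bound on $t$.

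Among the lower bounds and the identity, take the function that is largest at generic elements, and obtain $\psi$ by adding $1$ to it. Then $t_i+1\le\psi(t_i)<t_{i+1}+1\le t_{i+2}$. So $\psi(t_0)$ is generic. For $p\in C\cap A$, the element $\psi(p)\in A$ is below $\psi(t_0)$ and hence in $C$. Thus $\psi$ satisfies (T1) on all small windows and permutes the generic elements.

Every upper bound $\chi$ satisfies $\psi(\psi(t_0)+1)<\psi(t_3)<t_5<\chi(t_0)$. By (A3), we get $\psi(\psi(s)+1)<\chi(s)$ for all generic $s$. So every generic $s\in M$ satisfies
$$\gamma(s)\prec\gamma(t)\quad\text{for all }t\in M\text{ with }\psi(s)\le t\le\psi(\psi(s)+1).\tag{2}$$
By (A1), there is a window $J$ with modulus $1$ on which $\gamma$ is $A$-affine and both (T1) and (2) hold.

Now (T2) follows by induction on $t-s$, which is valid in $M$ for definable properties. If $t>\psi(\psi(s)+1)$, then $s':=\lceil\psi(s)\rceil$ satisfies $s<s'\le t$ and $s'<\psi(s')\le\psi(\psi(s)+1)<t$. So $\gamma(s)\prec\gamma(s')\prec\gamma(t)$. Finally, (T3) holds by the definition of $C$. Hence $(\gamma,\psi)$ is a track on $J$. ∎

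#### Step 3: Changing Tracks

For a track $(z,\psi)$ on a window $J$ with modulus $n$, let $\nu(s)$ be the least multiple of $n$ that is at least $\psi^3(s)$. Then $\nu(s^*)$ is generic and lies in $J$.

**Claim 2.** *Let $(z,\psi)$ have stride $\rho$. Let $y$ be an $A$-definable function with $y(s^*)\in Y$ and $z(s^*)\preceq y(s^*)\prec z(\nu(s^*))$, and let $\psi'(s):=\psi(\psi^3(s)+n)$. Then $(y,\psi')$ is a track on all small windows, and its stride is $\asymp\rho$. In particular (for $y=z$), $z$ satisfies (T3) on all small windows.*

*Proof.* We have $\psi'(C)=C$ and $\psi'(s^*)-s^*=(1+\kappa+\kappa^2+\kappa^3)\rho+\kappa n\asymp\rho$. By (A1) and (A2), on all small windows $J'\subseteq J$, the map $\psi'$ satisfies (T1), $y$ is $A$-affine with values in $Y$, $\nu(s)\in J$, and $z(s)\preceq y(s)\prec z(\nu(s))$. Hence
$$y(s)\prec z(t)\quad\text{for }s\in J',\ t\in J,\ t\ge\psi'(s),\tag{3}$$
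$$z(s)\prec y(t)\quad\text{for }s\in J,\ t\in J',\ t\ge\psi(s).\tag{4}$$
Now (3) and $z(t)\preceq y(t)$ give (T2).

For (T3), let $p'\in J'\cap C$. Choose $s\in J\cap C$ with $s\ge\psi'(p')$ and $z(s)\in U$. By (4), the least $t\in J'$ with $z(s)\prec y(t)$ exists and lies in $C$. By (3), we have $t>p'$. So $t$ has a predecessor in $J'$, and the values of $y$ at these two points differ by a vector of $\mathbb Z^d$. Corollary 19 yields $y(t)\in U$.

Conversely, assume $y(t)\in U$ for some $t\in J'\setminus C$. There is a least $s\in J$ with $y(t)\prec z(s)$, as $\nu(t)$ has this property. By (4), $s\notin C$. So $s$ has a predecessor in $J$, and Corollary 19 yields $z(s)\in U$. This contradicts (T3) for $z$. ∎

#### Step 4: Minimal Tracks

All strides lie in the finite-dimensional space $A+\mathbb Qs^*$. Positive elements that are pairwise inequivalent under $\asymp$ are linearly independent. So there are only finitely many $\asymp$-classes of strides. Call a track *minimal* if its stride lies in the least class.

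**Claim 3.** *If $(z,\psi)$ is minimal with stride $\rho$, then $h(z(s^*))\asymp\rho$ for some $h\in H$.*

*Proof.* Otherwise, each value $h(z(s^*))$ is $\ll\rho$ or $\gg\rho$. In particular, $1\ll\rho$. Let $h$ have the largest value among those that are $\ll\rho$. For $g\in F$, let $\sigma_g\in\mathbb Q$ be the slope of $g\circ z$. Choose $K\in\mathbb N_{\ge1}$ with $K|\sigma_g|\ge1$ whenever $\sigma_g\ne0$. For multiples $t$ of $n$ with $Kh(z(s^*))\le t\le\rho+n$, consider
$$f(z(s^*))-g(z(s^*+t))=(f-g)(z(s^*))-\sigma_gt.$$
If $\sigma_g=0$ or $|(f-g)(z(s^*))|\gg\rho$, then the first term on the right determines the sign. Otherwise, $|(f-g)(z(s^*))|<h(z(s^*))\le|\sigma_g|t$, and the second term determines it. So the pattern of $(z(s^*),z(s^*+t))$ is the same for all these $t$. One of them is at least $\rho$. By (T2), it follows that $z(s^*)\prec z(t')$ for all $t'\in J$ with $t'\ge\tilde\psi(s^*)$, where
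$$\tilde\psi(s):=s+Kh(z(s)).$$
By (Y2), $\tilde\psi$ is $A$-affine, and $s^*+1\le\tilde\psi(s^*)\le\psi(s^*)$. So on a small window, $(z,\tilde\psi)$ satisfies (T1) and (T2) by (A1), and (T3) by Claim 2. Its stride is $\ll\rho$, a contradiction. ∎

From now on, fix a minimal track $(z,\psi)$ on a window $J$ with modulus $n$, and let $\rho$ be its stride.

**Claim 4.** *The pair $(z(s^*),z(t))$ is good for all $t\in J$ with $\psi(s^*)\le t\le\psi^2(s^*)$.*

*Proof.* Suppose that such a pair is bad. Let $Y':=Y\cap\langle z(s^*),z(t)\rangle$ and $Z(s):=Y\cap\langle z(s),z(\nu(s))\rangle$. As $\nu(s^*)\ge\psi(t)$, we have $\emptyset\ne Y'\subseteq Z(s^*)$.

Let $j$ be least with $\mu_{h_j}(Z(s^*))\lesssim\rho$. It exists since $h_r=1$. Let $y(s)$ be a point of $Z(s)$ that minimizes $h_j$. We break ties by the maximum norm and then lexicographically, so that $y$ is $A$-definable. By Claim 2, $y$ yields a minimal track. By Claim 3, $h_i(y(s^*))\asymp\rho$ for some $i$. The choice of $j$ implies $j\le i$. So (Y3) gives
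$$\mu_{h_j}(Z(s^*))=h_j(y(s^*))\ge h_i(y(s^*))\asymp\rho.$$
Hence $\mu_{h_j}(Z(s^*))\asymp\rho$, and $Y'\subseteq Z(s^*)\subseteq Y$ yields
$$\mu_{h_j}(Y)\lesssim\rho\lesssim\mu_{h_j}(Y').\tag{5}$$

We apply Lemma 18 with $h=h_j$, $u=w'=z(s^*)$, and $w=z(t)$. Its first condition holds by (Y2) and (5), since $t-s^*\le(1+\kappa)\rho$.

For its second condition, let $f$ be $h_j$-narrow and $g\in F$. There is nothing to show if $g\circ z$ is constant, so assume that it is not. The minimum $f^-$ and the maximum $f^+$ of $f$ on $Y$ lie in $A$, and $f^+-f^-\lesssim\rho$ by (5). By (A3), the values of the affine function $g\circ z$ at generic elements are all below $f^-$, all above $f^+$, or all in $[f^-,f^+]$. The last case contradicts (1). As $s^*$ and $t$ are generic, the second condition follows.

Thus Lemma 18 yields $z(s^*)\prec z(s^*)$, a contradiction. ∎

#### Step 5: Accelerating Across the Gap

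We construct a derivable line loop $\Lambda$ such that, on all small windows $J'$,
$$(z(s),z(s^*))\in\Lambda^+\quad\text{for all }s\in J'\cap C.\tag{6}$$
This finishes the proof. Indeed, by Claim 2, some such $z(s)$ lies in $U$. So $z(s^*)\in U$, which contradicts (T3).

*Case $\rho\asymp1$.* Choose a multiple $n_0\in\mathbb N$ of $n$ with $n_0>\rho$. By (A3) and (T2), $z(s)\prec z(s+n_0)$ holds for all generic $s\in J$. The difference $v:=z(s+n_0)-z(s)$ is a constant non-zero vector of $\mathbb Z^d$.

By Corollary 19, every pair $x\prec x+v$ of points of $Y$ is good. By (G), finitely many derivable relations $D_i$ cover these pairs. Write the Presburger sets $P_i:=\{x\mid(x,x+v)\in D_i\}$ as finite unions of parameter-free convex sets with a common modulus $k$. For $0\le l<k$, choose one of these convex sets $Q_l\subseteq P_{i_l}$ that contains $z(s^*)+lv$. Then
$$P:=\{x\mid x+lv\in Q_l\text{ for all }0\le l<k\}$$
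is convex with modulus $k$ and contains $z(s^*)$. The translation loop $\Lambda$ given by $P$ and $kv$ is contained in $D_{i_0};\dots;D_{i_{k-1}}$, so it is derivable. On all small windows, $z(s)\in P$ holds and $s$ is a multiple of $kn_0$. Hence Lemma 4 gives (6).

*Case $1\ll\rho$.* By Claim 3, there is a form $\lambda=f-g$ with $0<\ell:=\lambda(z(s^*))\asymp\rho$. By Claim 4 and (G), finitely many derivable relations cover the pairs $(z(s^*),z(s^*+t))$, where $t$ ranges over the multiples of $n$ in $[\rho,(1+\kappa)\rho]$.

For each of these relations, the set of $t$ that it covers is a finite union of intervals intersected with residue classes. So there are a subinterval of length $\asymp\rho$ and a multiple $k\in\mathbb N_{\ge 1}$ of $n$ such that a *single* derivable relation $D$ covers all multiples of $k$ in this subinterval. The subinterval contains $[k\xi\ell,k\eta\ell]$ for some rationals $0<\xi<\eta$. Let $v:=z(s^*+k)-z(s^*)\in\mathbb Z^d$, which is non-zero by (T2). Then $z(s^*)$ lies in the parameter-free Presburger set
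$$\{x\mid\forall t.\ \xi\lambda(x)\le t\le\eta\lambda(x)\Rightarrow(x,x+tv)\in D\}.\tag{7}$$
Let $P$ be a parameter-free convex subset of (7) that contains $z(s^*)$, say with modulus $k'$. We make three adjustments. After each of them, $P$ still contains $z(s^*)$ and is a subset of (7).

- Replace $k,v,\xi,\eta$ by $k'k,\ k'v,\ \xi/k',\ \eta/k'$. Then $v\in k'\mathbb Z^d$.
- Let $\alpha:=\lambda(x+v)-\lambda(x)$. As $s^*+k\lfloor\eta\ell\rfloor$ is generic, (A3) applied to $\lambda\circ z$ gives $\ell+\alpha\lfloor\eta\ell\rfloor>0$. Since $1\ll\ell$, this implies $1+\eta\alpha\ge0$. Decrease $\eta$ slightly, so that $\xi<\eta$ and $1+\eta\alpha>0$.
- Add the inequality $\lambda\ge K$ to $P$, where $K=K(\xi,\eta,\alpha)$.

These data define an elastic loop $\Lambda\subseteq D$, which is therefore derivable.

Choose $K'\in\mathbb N$ with $\ell\le K'\rho$. On all small windows $J'$, we have $z(s)\in P$ and $\lambda(z(s))\le K'(\psi(s)-s)$, and $s$ is a multiple of $k$. Let $s\in J'\cap C$. All $\psi^i(s)$ with $i\in\mathbb N$ lie in $C$, and hence between $s$ and $s^*$. As $\psi-\mathrm{id}$ is affine, we get $s^*-s\ge i\cdot\min(\psi(s)-s,\ \rho)$ for all $i\in\mathbb N$. Taking $i=kKK'$ gives
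$$\frac{s^*-s}{k}\ \ge\ K\min\big(\lambda(z(s)),\lambda(z(s^*))\big).$$
Since $z(s^*)=z(s)+\frac{s^*-s}{k}v$, Lemma 4 gives (6). ∎

### C.2 Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* Fix rationals $\xi<\xi'<\eta'<\eta$. We first look for real numbers $t_i$ for which all quotients equal one number $\theta\in[\xi',\eta']$. For $\alpha=0$, this means $t_i=i\theta\ell$. So we need an $n$ with $t/\ell\in[n\xi',n\eta']$. For $\alpha\ne0$, it means $\ell+\alpha t_i=\ell(1+\alpha\theta)^i$. So we need an $n$ such that $(\ell+\alpha t)/\ell$ lies between $(1+\alpha\xi')^n$ and $(1+\alpha\eta')^n$.

In each case, the intervals for $n$ and $n+1$ overlap for all $n$ beyond a computable bound. So they cover all sufficiently large numbers if $\alpha\ge0$, and all sufficiently small positive numbers if $\alpha<0$. By $t\ge K\ell_0$, the number to be covered is at least $K$ if $\alpha\ge0$, and at most $1/K$ if $\alpha<0$. Thus a real solution exists if $K$ is large enough.

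Now round all $t_i$ down. This changes each numerator by at most $1$. It changes each denominator, which was at least $K$, by at most $|\alpha|$. So for all $K$ beyond a computable bound, the quotients stay in $[\xi,\eta]$. ∎

*Proof of Lemma 4.* If $x,x+tv\in P$, then $x+sv\in P$ for all integers $0\le s\le t$. This proves the claim for translation loops. For elastic loops, "$\supseteq$" follows from Lemma 2 with $\ell=\lambda(x)$. For "$\subseteq$", each step of a run from $x$ to $x+tv$ contributes at least $\xi\min(\lambda(x),\lambda(x+tv))$ to $t$. So runs with more than $K/\xi$ steps are covered by the last set. ∎

### C.3 Proof of Theorem 9

**(1)** The variables are $n,x_1,\dots,x_k$. All transitions require $0\le x_j\le n$ for all $j$ and leave $n$ unchanged. Transition $r_i$ applies if $x_1=\dots=x_{i-1}=n$ and $x_i<n$. It resets $x_1,\dots,x_{i-1}$ to $0$ and increments $x_i$. For each $n$, $R^+$ is the lexicographic order on $(x_k,\dots,x_1)$, so $R^+$ is Presburger definable. The only run from $(0,\dots,0)$ to $(n,\dots,n)$ follows the word $w_k$, where
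$$w_0:=\varepsilon,\qquad w_i:=(w_{i-1}r_i)^nw_{i-1}.$$

Fix $l\ge1$ and $n\ge2l+1$. We show by induction on $i$ that no word of an expression $e$ with fewer than $l$ letter occurrences and depth less than $i$ has the infix $(w_{i-1}r_i)^l$. For $i=k$, this proves (1). For $i=1$, the only word of $e$ is too short.

Let $i>1$ and suppose that there is such a word. The expression $e$ is a product of fewer than $l$ factors, each a letter or of the form $e_0^+$. So one of the $l$ blocks $w_{i-1}r_i$ lies within the word of a single factor, which must have the form $e_0^+$. Every word of $e_0$ contains $r_i$, whereas $w_{i-1}$ does not. So at most one boundary between iterations of $e_0$ falls inside this occurrence of $w_{i-1}$. As $n\ge2l+1$, one iteration has the infix $(w_{i-2}r_{i-1})^l$. This contradicts the induction hypothesis for $e_0$.

**(2)** Take the single transition $x\ge1\land2x\le x'\le4x$. Its transitive closure is $x\ge1\land x'\ge2x$. Every translation loop with vector $v$ that is contained in $R^*$ satisfies $1\le x\le v$, so the loop and its closure are finite. By induction, every relation derived without elastic loops is contained in $R^0\cup\dots\cup R^n$ for some $n$. Such a union does not contain $(1,4^{n+1})$.

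**(3)** For $i\in\{0,1,2\}$, let $r_i$ be $x>0\land x=3x'+i$, and let $r_3$ be $x=0\land x'\ge0$. Then $R^+=\mathbb N\times\mathbb N$. The word of every run from some $x>0$ to $0$ starts with the ternary digits of $x$, beginning with the least significant one.

A word is *square-free* if it has no non-empty infix $uu$. As observed in [7], each plus-expression $e$ has at most one square-free word. Indeed, this is clear for letters and is preserved by products. A square-free word of $e_0^+$ consists of square-free words of $e_0$. These are all equal, so there is only one of them.

It follows by induction that the square-free *prefixes* of words of $e$ have bounded length, since for $e_0^+$ such a prefix contains at most one complete iteration. But there are arbitrarily long square-free words over three digits [16]. After dropping the last digit if it is $0$, each of them is the digit sequence of some $x>0$. So no finite set of plus-expressions covers all pairs $(x,0)$. ∎
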